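# Capacity augmentation for a resource-constrained ordering problem: a factor 3/2 for single-resource process move programming, and matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The process move programming problem asks for a cheapest set of processes to interrupt so that the others can be migrated, one at a time, to prescribed processors without exceeding any capacity. We determine how much extra capacity makes this strongly NP-hard problem tractable. For one resource and any number of processors, we give a linear-time algorithm whose program uses at most 3/2 times each capacity and costs no more than the optimum for the original capacities. Its cost is even bounded by the linear relaxation of the cover formulation of Kerivin and Sirdey. Unless P = NP, no smaller constant factor allows a polynomial-time algorithm any multiplicative guarantee relative to that optimum. Under the same assumption, two elementary bounds have the best possible constants: an additive overflow of one largest weight for one resource, and a factor 2 for two resources on processors of unequal capacities.

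## 1 Introduction

In the *process move programming problem* (*PMP problem*) of Sirdey, Carlier, Kerivin and Nace [8], a distributed system has to pass from one placement of its processes to another. A process that changes processor is either *migrated* directly to its destination, or *interrupted*, that is, removed at the start and restarted at the end. Migrations are free but need room on the receiving processor. Interruptions have a cost, whose total is to be minimized.

We use the notation of [7]. Let $U$ be the set of processors and $M$ the set of moves. A move $m$ has a weight $w_m>0$, an interruption cost $c_m\ge 0$, a source $s_m$ and a target $t_m\neq s_m$. We write $w(X)=\sum_{m\in X}w_m$, and likewise for other vectors. The moves *leaving* and *entering* processor $u$ form the sets $S(u)$ and $T(u)$. Processor $u$ has capacity $C_u>0$ and carries a load $\ell_u\ge0$ of processes that do not move, so its initial remaining capacity is $K_u=C_u-\ell_u-w(S(u))$. Both placements are assumed feasible:

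$$K_u\ge 0\quad\text{and}\quad w(T(u))\le K_u+w(S(u))\qquad\text{for all }u\in U. \tag{1}$$

A *program* consists of a set $I\subseteq M$ of interrupted moves and an ordering of $M\setminus I$. Its cost is $c(I)$. Once an initial segment $P$ of the ordering has been migrated, the load of $u$ minus $C_u$, called the *overflow* of $u$, is

$$w(T(u)\cap P)-w(S(u)\cap(P\cup I))-K_u. \tag{2}$$

For $\rho\ge1$, a program is *$\rho$-admissible* if the load of each processor $u$ never exceeds $\rho C_u$. It is *admissible* if it is 1-admissible. Throughout, OPT denotes the least cost of an admissible program.

Kerivin and Sirdey [7, 11] describe a program by binary variables. Here $\delta_{mm}=1$ means that $m$ is interrupted, and $\delta_{mm'}=1$ that both moves are migrated, with $m$ first. For distinct $m,m',m''$ they require

$$\delta_{mm'}+\delta_{m'm}+\delta_{mm}+\delta_{m'm'}\ge 1, \tag{3}$$

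$$\delta_{mm'}+\delta_{m'm}+\delta_{mm}\le 1, \tag{4}$$

$$\delta_{mm'}+\delta_{m'm''}-\delta_{mm''}+\delta_{m'm'}\le 1. \tag{5}$$

The binary solutions of (3)–(5) span the *partial linear ordering polytope*. The *cover formulation* [7, Section 3.3] adds the source and target cover inequalities

$$\sum_{m\in A}\delta_{mm_0}+\sum_{m\in B}\delta_{m_0m}\le(|A|+|B|-1)(1-\delta_{m_0m_0}), \tag{6}$$

where $u\in\{s_{m_0},t_{m_0}\}$, $A\subseteq T(u)\setminus\{m_0\}$, $B\subseteq S(u)\setminus\{m_0\}$ and $w_{m_0}+w(A)+w(B)>K_u+w(S(u))$. Every admissible program satisfies (3)–(6).

The PMP problem is strongly NP-hard, and is polynomially solvable when all weights are equal [8]. It has been attacked by branch-and-bound [8], simulated annealing [9] and branch-and-cut [10]. To our knowledge, no nontrivial worst-case guarantee for general instances has been proved, either for a polynomial-time algorithm or for a linear relaxation. Since it is already hard to decide whether $\mathrm{OPT}=0$, a multiplicative guarantee on the cost requires some extra capacity. By (1), every program is 2-admissible. The question is how far below 2 one can go.

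We show that the answer is 3/2. One can find in linear time a $3/2$-admissible program of cost at most OPT (Theorem 1), and indeed of cost at most the value of the linear relaxation of (3)–(6) (Theorem 2). Unless P = NP, the factor cannot be lowered, even if all capacities are 2, all weights are 1 or 2, and the cost may be any multiple of OPT (Theorem 3). The algorithm runs a greedy pass, reverses the order of arrivals on every processor that got stuck, and runs a second pass. We prove that both passes can fail only on one of a family of disjoint cycles, each of which every admissible program must interrupt.

We also settle two variants. With one resource, an overflow of one largest weight always suffices to avoid interruptions, and no smaller fixed fraction of it can be guaranteed in polynomial time unless P = NP. With two resources and unequal capacities, the same is true of the trivial factor 2 (Theorem 4).

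Several related problems have been studied. Kellerer, Kotov, Rendl and Woeginger [6] give a 3/2-approximation for the stock size problem, which corresponds to two processors and no interruptions. Their ratio is measured against the free space rather than the capacity, so it is a finer guarantee for that special case. Henzinger, Paz, Pourdamghani and Schmid [4] study capacity augmentation for rerouting unsplittable flows, each of which may use many links. They show that a factor 2 suffices and that feasibility is NP-hard just below 2. Kam, Kamali, Miller and Nishimura [5] reconfigure bin packings in a model where bins are interchangeable and an item may move many times.

Section 2 presents the algorithm and its consequences for the cover formulation and for minimizing the peak load. Section 3 contains the hardness results. There is a single resource everywhere except in Section 3.2.

## 2 Programs with augmented capacities

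For each processor $u$, fix an arbitrary ordering of $T(u)$, called the *list* of $u$. For $f\in T(u)$, let $p(f)$ be the total weight of $f$ and the moves before it in the list. Let $q(f)$ be the total weight of $f$ and the moves after it. Thus

$$p(f)+q(f)=w(T(u))+w_f. \tag{7}$$

We call $f$ a *median* if both $p(f)$ and $q(f)$ are strictly larger than $w(T(u))/2$.

### 2.1 Basic properties

An ordered pair of moves $(e,f)$ is a *conflict* if $s_e=t_f=u$ for some processor $u$ and

$$w_e+w_f>K_u+w(S(u)).$$

The right-hand side equals $C_u-\ell_u$, so the two processes cannot be on $u$ together. A *conflict cycle* is a cyclic sequence of distinct moves $m_1,\dots,m_h$ in which every pair $(m_i,m_{i+1})$ is a conflict, with $m_{h+1}=m_1$. It is *critical* if all its moves are medians. We identify a cycle with its set of moves.

**Lemma 1** *Each set $T(u)$ contains at most one median. The critical cycles are pairwise disjoint and can be listed in $O(|U|+|M|)$ arithmetic operations.*

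*Proof.* If $f$ comes before $f'$ in the list of $u$, then $p(f)+q(f')\le w(T(u))$, so $f$ and $f'$ are not both medians.

Draw an arc from each median $e$ to the median in $T(s_e)$, if there is one. This digraph has out-degrees at most one, so its directed cycles are disjoint and can be listed in linear time. The critical cycles are those in which every arc is a conflict. □

**Lemma 2** *Every admissible program interrupts a move of each conflict cycle. Consequently,*

$$\Lambda:=\sum_{Z\text{ critical}}\ \min_{m\in Z}c_m\le \mathrm{OPT}.$$

*Proof.* If $(e,f)$ is a conflict and an admissible program migrates both moves, then it migrates $e$ first. This cannot hold all the way around a cycle. The inequality follows because the critical cycles are disjoint. □

### 2.2 A two-pass algorithm

We allow processor $u$ the overflow

$$a_u=\tfrac12\max\{0,\ w(T(u))-K_u\}. \tag{8}$$

This is half of the extra capacity that $u$ would need if all its arrivals came before all its departures. By (1), $a_u\le C_u/2$.

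Given $I\subseteq M$ and $R\subseteq U$, the procedure $\mathrm{Pass}(I,R)$ starts from the initial placement and interrupts the moves of $I$. Each processor $u$ is to receive the moves of $T(u)\setminus I$ in the order of its list if $u\notin R$, and in the reverse order if $u\in R$. The next move it is to receive, if any, is its *candidate*. As long as some processor $u$ can receive its candidate with a resulting overflow of at most $a_u$, the procedure migrates one such candidate.

A migration raises the load of its target only. Hence the overflow of every processor $u$ stays at most $a_u$ throughout a pass.

Suppose that a pass ends with a set $X\subseteq M\setminus I$ of moves not migrated. Call the targets of these moves *stuck*. If $u$ is stuck with candidate $f$, then (2) gives

$$p(f)>K_u+a_u+w(S(u)\setminus X)\qquad\text{if }u\notin R, \tag{9}$$

$$q(f)>K_u+a_u+w(S(u)\setminus X)\qquad\text{if }u\in R. \tag{10}$$

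Indeed, $f$ and the moves already received by $u$ have total weight at most $p(f)$ in the first case, and at most $q(f)$ in the second.

**Proposition 1** *Let $I\subseteq M$ meet every critical cycle, and let $D$ be the set of processors that are stuck at the end of $\mathrm{Pass}(I,\emptyset)$. Then $\mathrm{Pass}(I,D)$ migrates every move of $M\setminus I$.*

*Proof.* Let $X$ and $X'$ be the subsets of $M\setminus I$ left by the first and the second pass. Let $D'$ be the set of processors stuck after the second pass. Assume that $X'\ne\emptyset$, and put

$$W=D\cap D',\qquad Y=X\cap X'.$$

We shall find a critical cycle inside $Y$. This is a contradiction, since $Y\cap I=\emptyset$.

*Step 1: $W\ne\emptyset$.* Suppose that $W=\emptyset$. Then $X\cap X'=\emptyset$, so the first pass migrates every move of $X'$. Let $f$ be the earliest of these moves in the first pass, and let $P_0$ be the set of moves migrated before it. By the choice of $f$, the second pass migrates all of $P_0$.

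The processor $u=t_f$ lies in $D'\setminus D$, so it uses the same order in both passes. At the end of the second pass it has therefore received exactly $T(u)\cap P_0$, and its candidate is $f$. Moreover, all moves of $S(u)\cap P_0$ have left it. Migrating $f$ now would cause no more overflow on $u$ than it did in the first pass. So the second pass has not ended, a contradiction.

*Step 2: every processor of $W$ is the source of a move of $Y$.* Let $u\in W$, and let $f_u$ and $f'_u$ be its candidates at the end of the first and the second pass. Since $u\in D$, inequality (9) holds for $f_u$ and $X$, and inequality (10) holds for $f'_u$ and $X'$. We add them, using

$$2K_u+2a_u\ge K_u+w(T(u))$$

and

$$w(S(u)\setminus X)+w(S(u)\setminus X')\ge w(S(u))-w(S(u)\cap Y).$$

This yields

$$p(f_u)+q(f'_u)+w(S(u)\cap Y)>w(T(u))+K_u+w(S(u)). \tag{11}$$

Now $p(f_u)\le w(T(u))$, and $q(f'_u)\le w(T(u))\le K_u+w(S(u))$ by (1). Hence $S(u)\cap Y\neq\emptyset$.

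*Step 3: every move of $Y$ is a median whose target lies in $W$.* Let $g\in Y$ and $u=t_g$. Then $u$ is stuck in both passes, so $u\in W$. In the list of $u$, the move $g$ comes no earlier than $f_u$ because $g\in X$. It comes no later than $f'_u$ because $g\in X'$. Hence

$$p(g)\ge p(f_u)\quad\text{and}\quad q(g)\ge q(f'_u). \tag{12}$$

By (9) and (10), both $p(g)$ and $q(g)$ exceed $K_u+a_u$, which is at least $w(T(u))/2$. So $g$ is a median.

*Step 4: $Y$ contains a critical cycle.* By Step 3 and Lemma 1, the map $g\mapsto t_g$ is an injection of $Y$ into $W$. With Step 2, this gives

$$|W|\le|\{e\in Y: s_e\in W\}|\le |Y|\le|W|.$$

Therefore $Y\neq\emptyset$, and the source and target maps are both bijections from $Y$ to $W$.

Let $e\in Y$ and $u=s_e$, and let $g$ be the move of $Y$ with $t_g=u$. Then $S(u)\cap Y=\{e\}$. By (12) and (7), we have $p(f_u)+q(f'_u)\le w(T(u))+w_g$. Inequality (11) now gives

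$$w_e+w_g>K_u+w(S(u)),$$

so $(e,g)$ is a conflict. The map $e\mapsto g$ is thus a permutation of $Y$ all of whose cycles are critical. □

Step 1 is the usual exchange argument for monotone firing processes, as in chip-firing [1]. We can now state the main result.

**Theorem 1** *For every single-resource instance of the PMP problem, one can compute in $O(|U|+|M|)$ arithmetic operations a $3/2$-admissible program of cost $\Lambda\le\mathrm{OPT}$. More precisely, the overflow of each processor $u$ never exceeds $\frac12\max\{0,w(T(u))-K_u\}$.*

*Proof.* Let $I$ consist of a cheapest move of each critical cycle, run the two passes of Proposition 1, and return the ordering produced by the second. The cost is bounded by Lemma 2 and the overflow by (8).

To implement a pass, keep a queue that initially holds all processors. A processor taken from the queue receives candidates for as long as it can, and each migration puts its source into the queue. This makes at most $|U|+2|M|$ tests, each of constant cost. □

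The proof only ever compares weights measured on the same processor. Theorem 1 therefore remains true if a process consumes different amounts of the resource on its source and on its target.

### 2.3 The cover formulation and the peak load

Let $J_\rho\subseteq[0,1]^M$ be the convex hull of the incidence vectors of the sets interrupted by $\rho$-admissible programs. Thus $J_1$ is the projection of the process move program polytope of [7] onto the variables $\delta_{mm}$, which are the only ones in the objective function. Let $L$ be the projection onto the same variables of the linear relaxation

$$\{\delta\in[0,1]^{M\times M}:\delta\text{ satisfies (3)–(6)}\}.$$

Finally, let

$$Q=\{x\in[0,1]^M: x(Z)\ge1\text{ for every critical cycle }Z\}.$$

Apart from the bounds, $Q$ is defined by at most $|M|/2$ inequalities, and these have disjoint supports.

**Theorem 2** *For every single-resource instance,*

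$$J_1\subseteq L\subseteq Q\subseteq J_{3/2}.$$

*In particular, the program of Theorem 1 costs at most the value of the linear relaxation of the cover formulation. There is an instance with $L\not\subseteq J_\rho$ for every $\rho<3/2$, even if all valid inequalities of the partial linear ordering polytope are added to the relaxation.*

*Proof.* The first inclusion is the validity of (3)–(6).

For the second, let $\delta$ belong to the relaxation. If $(e,f)$ is a conflict, then (6) with $m_0=f$, $u=t_f$, $A=\emptyset$ and $B=\{e\}$ gives $\delta_{fe}=0$. Let $m_1,\dots,m_h$ be a conflict cycle and put $x_i=\delta_{m_im_i}$. By (3),

$$\delta_{m_im_{i+1}}\ge 1-x_i-x_{i+1}\qquad(1\le i<h).$$

For $2\le i<h$, inequality (5) then gives

$$\delta_{m_1m_{i+1}}\ge\delta_{m_1m_i}+\delta_{m_im_{i+1}}+x_i-1\ge\delta_{m_1m_i}-x_{i+1}.$$

Hence $\delta_{m_1m_h}\ge1-(x_1+\dots+x_h)$. Since $(m_h,m_1)$ is a conflict, $\delta_{m_1m_h}=0$. Thus $x_1+\dots+x_h\ge1$, and $L\subseteq Q$.

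By Lemma 1, $Q$ is a Cartesian product of unit intervals and of polytopes $\{x\in[0,1]^Z:x(Z)\ge1\}$, so its vertices are integral. Each vertex belongs to $J_{3/2}$ by Proposition 1, which proves the third inclusion. The minimum of $c^Tx$ over $Q$ is $\Lambda$, which proves the claim on the cost.

For the last assertion, take two processors of capacity 2. Each holds two unit processes, both to be moved to the other processor. Without an interruption the first migration creates a load of 3, so $0\notin J_\rho$ for $\rho<3/2$. Now set $\delta_{mm}=0$ and $\delta_{mm'}=1/2$ for $m\ne m'$. This point is the midpoint of a linear order and its reverse, so it lies in the partial linear ordering polytope. It satisfies (6) because every cover in this instance has $|A|+|B|\ge2$. □

One may also forbid interruptions and minimize the *peak* of an ordering of $M$. This is the largest ratio of load to capacity over all processors and all times.

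**Corollary 1** *With one resource, an ordering whose peak is at most $3/2$ times the minimum can be computed in $O(|U|+|M|)$ arithmetic operations.*

*Proof.* Let $\lambda_0$ be the largest ratio of load to capacity in the initial and final placements. For each directed cycle $Z$ of the digraph in the proof of Lemma 1, let

$$\lambda_Z=\min\{(\ell_u+w_e+w_f)/C_u:\ (e,f)\text{ is an arc of }Z,\ u=s_e\}.$$

Every ordering puts $f$ before $e$ for some arc $(e,f)$ of $Z$. The maximum $\lambda$ of $\lambda_0$ and the numbers $\lambda_Z$ is therefore a lower bound on the peak.

The medians do not depend on the capacities. With capacities $\lambda C_u$, condition (1) holds and no cycle is critical. Proposition 1 with $I=\emptyset$ then gives an ordering of peak at most $3\lambda/2$. □

## 3 Limits of capacity augmentation

In this section, a *sequence* is a program without interruptions.

### 3.1 One resource

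When all processes are small, the following elementary bound is better than that of Theorem 1. It is the analogue of the simple factor-2 bound for the stock size problem [6]. Let $w_{\max}=\max_{m\in M}w_m$.

**Proposition 2** *Every single-resource instance has a sequence with all overflows at most $w_{\max}$, and one can be found in linear time.*

*Proof.* Run $\mathrm{Pass}(\emptyset,\emptyset)$ with each $a_u$ replaced by $w_{\max}$, and suppose that a set $X\ne\emptyset$ is left. By (2) and (1), a stuck processor $u$ satisfies

$$w(T(u)\setminus X)-w(S(u)\setminus X)>K_u\ge w(T(u))-w(S(u)).$$

Hence $w(S(u)\cap X)>w(T(u)\cap X)$. Every other processor has $T(u)\cap X=\emptyset$. Summing over $U$ gives $w(X)>w(X)$, a contradiction. □

A single reduction will show that the constants in both Theorem 1 and Proposition 2 are best possible. Fix an integer $k\ge1$. All moves will have weight $k$ or $k+1$. Every processor will satisfy $K_u+w(S(u))\le k(k+1)$, and we add unit processes that do not move so that its capacity is exactly $k(k+1)$. Call a sequence *tolerable* if all its overflows are smaller than $k$.

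Let $f$ be a move whose target has been specified, and $e$ a move whose source has been specified. To *connect* $f$ to $e$, we create a new processor, make it the source of $f$ and the target of $e$, and give it the remaining capacity $\max\{0,w_e-w_f\}$.

A *gate* is a processor with some leaving moves, its *inputs*, and some entering moves, its *outputs*. It may also have *loops*. A loop is an additional entering move connected to an additional leaving move of the same gate. We use four kinds of gates, each of which satisfies (1).

| Gate | $K_u$ | Input weights | Output weights | Loops |
|---|---|---|---|---|
| or | $0$ | $k,\ k$ | $k$ | none |
| choice | $k$ | $k$ | $k,\ k$ | none |
| and | $0$ | $k,\ k$ | $k+1$ | $k-1$ loops, entering weight $k+1$, leaving weight $k$ |
| fork | $0$ | $k+1$ | $k,\ k$ | $k-1$ loops, entering weight $k$, leaving weight $k+1$ |

**Lemma 3** *In an instance made of gates and connections, every tolerable sequence has the following properties:*

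*i) if $f$ is connected to $e$, then $f$ precedes $e$;*

*ii) the output of an or gate follows at least one of its inputs;*

*iii) at most one output of a choice gate precedes its input;*

*iv) the output of an and gate follows both its inputs;*

*v) both outputs of a fork follow its input.*

*Conversely, a sequence with these properties is admissible if each and gate and each fork performs its loops one after another, after its inputs and before its outputs.*

*Proof.* If i) fails, the connecting processor has overflow $\min\{w_e,w_f\}\ge k$. If ii) or iii) fails, the gate has overflow $k$.

An and gate has $K_u=0$ and $w(S(u))=w(T(u))=k(k+1)$, so it is full at the end. If the last move involving it were a leaving move, its overflow just before that move would be $k$. The last move is therefore an entering one. By i) it does not belong to a loop, so it is the output. This proves iv).

A fork is full at the start, so the first move involving it is a leaving one. By i) this move does not belong to a loop, so it is the input. This proves v).

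For the converse, i)–iii) prevent any positive overflow on connecting processors, or gates and choice gates. After its inputs, an and gate has remaining capacity $2k$, and each loop lowers this by one. It thus has at least $k+1$ available before each entering move, including the output. After its input, a fork has remaining capacity $k+1$, and each loop raises this by one. Every loop fits, and $2k$ is then available for the outputs. □

**Theorem 3** *Fix $k\ge1$. Among single-resource instances in which all capacities equal $k(k+1)$ and all moves have weight $k$ or $k+1$, it is NP-hard to distinguish those that have an admissible sequence from those in which every sequence has an overflow of at least $k$.*

*Proof.* We reduce from satisfiability. By adding clauses $x\vee\neg x$, we may assume that every literal occurs and that there are at least two clauses. We build the following circuit, in which each wire connects an output to an input.

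1. Each variable $x$ has a choice gate, whose outputs are labelled $x$ and $\neg x$.
2. Each labelled output feeds a binary tree of forks, with one leaf for each occurrence of that literal.
3. The occurrences in each clause feed a binary tree of or gates.
4. The results of the clauses feed a binary tree of and gates, whose final output is called $z$.
5. The move $z$ feeds a binary tree of forks, whose leaves feed the inputs of the choice gates.

A tree with one leaf contains no gate and is just a wire. The instance has polynomial size.

Suppose that there is a tolerable sequence. By i) and v) of Lemma 3, the inputs of the choice gates follow $z$. By iii), at most one output of each choice gate precedes $z$, so some assignment makes true all literals whose outputs precede $z$. Going backwards from $z$ with i), ii), iv) and v), we find such a literal in every clause. The formula is therefore satisfiable.

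Conversely, take a satisfying assignment. The gates other than the choice gates form an acyclic circuit, and we define a *sweep* as a visit of these gates in topological order. At each gate, the sweep first migrates every remaining input whose connected output has been migrated. The gate is then *ready* if both its inputs have been migrated (for an and gate) or at least one has (for an or gate or a fork). The first time a gate is found ready, the sweep performs its loops, if any, one after another, and then its outputs.

Migrate the outputs of the true literals and do one sweep. Since all clauses are satisfied, this migrates $z$ and all outputs of the last tree of forks. Next, migrate the input and then the second output of each choice gate. A second sweep now migrates all remaining moves, by induction along the topological order. The resulting sequence is admissible by Lemma 3. □

**Corollary 2** *Unless P = NP, none of the following can be done in polynomial time for all single-resource instances that have an admissible sequence:*

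*i) finding a $\rho$-admissible sequence for a fixed $\rho<3/2$, even if all capacities are 2 and all weights are 1 or 2;*

*ii) finding a sequence with all overflows at most $\theta w_{\max}$ for a fixed $\theta<1$, even if all capacities are equal;*

*iii) finding a $\rho$-admissible sequence for fixed $k\geq 1$ and $\rho<1+1/(k+1)$, if all capacities equal $C$ and all weights are at most $C/k$.*

*Proof.* On the instances of Theorem 3, such a sequence is tolerable. For i), take $k=1$. For ii), choose $k$ with $\theta(k+1)<k$. For iii), note that $(\rho-1)k(k+1)<k$. □

With unit costs, an algorithm whose cost is bounded by any multiple of OPT must return a sequence whenever an admissible one exists. Corollary 2 therefore excludes every multiplicative guarantee in these three settings. Part i) also shows that the ratio in Corollary 1 is optimal unless P = NP.

### 3.2 Several resources

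Now let weights and capacities be nonnegative vectors, and impose all capacity conditions coordinatewise. Every sequence is still 2-admissible, because a load never exceeds the sum of the initial and final loads. We show that nothing better is possible, already with two resources.

We use the following special case of a theorem of Guruswami and Lee [2]; see also [3].

**Proposition 3 (Guruswami and Lee)** *For every fixed $r\ge2$, it is NP-hard to distinguish between the following two cases for an $r^2$-uniform hypergraph:*

*a) the vertices can be coloured with $r$ colours so that each colour appears at least $r-1$ times in every edge;*

*b) every colouring of the vertices with two colours has a monochromatic edge.*

**Theorem 4** *Fix $1\le\rho<2$. Among instances with two resources and arbitrary capacities, it is NP-hard to distinguish those that have an admissible sequence from those that have no $\rho$-admissible sequence.*

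*Proof.* Choose $r$ with $2r/(r+2)>\rho$, and let $N=r^2$. Let $(V,E)$ be an $N$-uniform hypergraph, which we may assume to have no isolated vertex. All processes of the instance will be moved.

For each $(A,B)\in E\times E$, create a processor $u_{AB}$ of capacity $(N+2r,1)$. For each $v\in A$ it has a leaving move of weight $(1,0)$, called a *departure* of $v$. For each $v\in B$ it has an entering move of weight $(1,0)$, called an *arrival* of $v$.

A vertex $v$ thus has $h=|E|\deg(v)$ arrivals and $h$ departures. For this vertex, create processors $y_0,\dots,y_{4h-1}$ of capacity $(1,1)$ and moves $m_0,\dots,m_{4h-2}$, where $m_i$ goes from $y_{i+1}$ to $y_i$. The weight of $m_i$ is $(0,1)$ for even $i$ and $(1,1)$ for odd $i$. The sources of the arrivals of $v$ are $y_1,y_3,\dots,y_{2h-1}$, one for each arrival. The targets of its departures are $y_{2h},y_{2h+2},\dots,y_{4h-2}$, one for each departure. Put $z_v=m_{2h-1}$. The initial and final placements are feasible, and the instance has polynomial size.

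Assume case a), and treat the vertices in order of colour. For each vertex, migrate its arrivals, then $m_0,\dots,m_{4h-2}$, and then its departures. On each processor $y_i$, all leaving moves precede all entering moves, so its capacity is respected. While a vertex of colour $j\in\{1,\dots,r\}$ is being treated, at least $(j-1)(r-1)$ moves have left $u_{AB}$, and at most $N-(r-j)(r-1)$ have entered it. The first coordinate of its load is therefore at most

$$2N-(r-1)^2=N+2r-1.$$

The sequence is admissible.

Assume case b), and suppose that a $\rho$-admissible sequence exists. As $\rho<2$, no processor $y_i$ ever holds two processes that use the same resource. The second resource forces $m_{i-1}$ to precede $m_i$. The first resource forces an arrival with source $y_i$ to precede $m_i$, and a departure with target $y_i$ to follow $m_{i-1}$. Hence all arrivals of $v$ precede $z_v$, and all departures of $v$ follow $z_v$.

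Order the vertices according to the moves $z_v$. Let $v$ be the first vertex such that $v$ and its predecessors together contain an edge $B$. The set $V'$ of predecessors of $v$ contains no edge, so by b) the set $V\setminus V'$ contains an edge $A$. Just before $z_v$ is migrated, all arrivals of the vertices of $B$ have taken place, and no departure of a vertex of $A$ has. The first coordinate of the load of $u_{AB}$ is then

$$2N>\rho(N+2r),$$

a contradiction. □

## 4 Conclusion

With one resource, half as much capacity again is enough to match the optimal interruption cost of the PMP problem in linear time, and no smaller constant factor is enough in polynomial time unless P = NP. The same factor measures exactly the worst-case strength of the linear relaxation of the cover formulation. At this factor, the only cover inequalities needed are those of the conflicts on a family of disjoint cycles.

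Two questions remain open. For equal capacities $C$ and weights at most $C/k$, our results place the threshold between $1+1/(k+1)$ and $1+1/k$. The lower value is the right one for $k=1$, but we have not determined the threshold for any $k\ge2$. Also, the proof of Theorem 4 uses processors of two different capacities, and we do not know whether a factor below 2 is achievable for two resources on identical processors.
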